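\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\CEA}{\operatorname{CEA}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\rmin}{\underline r}

\title{The Enforcement Cost of Constrained Equal Awards\\ with Arbitrary Claim Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-neutral claimants hold certified claims, which the estate covers, and privately known increments. Audits are perfect and simultaneous, and a detected overstatement incurs a fixed sanction. With two claim levels, \citet{Ertemel2026} shows that constrained equal awards (CEA) makes truth dominant with the fewest expected audits among claim-bounded, efficient rules that treat equals equally. We allow arbitrary claim sets and drop equal treatment. For rules that always pay the certified claims, we find the exact minimum expected number of audits at every profile. CEA, applied to the increments, needs at most $9/8$ of this minimum, and at most twice the audits of any claim-bounded, efficient rule. Both constants are sharp, already with three claim levels and anonymous rules. We also identify all profiles at which CEA is exactly optimal. In particular, the two-level characterization holds without equal treatment.
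\end{abstract}

\section{Introduction}

In a claims problem, an estate must be shared by agents whose entitlements add up to more than it contains \citep{ONeill1982,Thomson2019}. The constrained equal awards rule (CEA) pays each claim up to a common ceiling, chosen to exhaust the estate. If part of each entitlement is private information, the authority must audit some reports, and how many depends on the rule.

\citet{Ertemel2026} turns this observation into a characterization. In his model every claim equals a certified amount $L$ or a larger amount $H$, audits are perfect and simultaneous, and a claimant caught exaggerating pays a fixed sanction. Among claim-bounded, efficient rules satisfying equal treatment of equals (ETE), CEA alone makes truth weakly dominant with the fewest expected audits at every profile. He notes that richer claim spaces and heterogeneous evidence may favor other rules.

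We keep his audit technology and his assumption that the estate covers the certified amounts. Each claimant now has her own certified amount and an arbitrary set of possible increments, and ETE is not imposed. CEA is applied to the increments, which gives the usual rule when certified amounts are equal. All rules are claim bounded and efficient. We call a rule \emph{protective} if it always pays the certified amounts, as every rule does when those amounts are zero.

Our main result determines the least possible auditing. Measure money in units of the sanction, and let $r_i$ be the increment reported by claimant $i$. The fewest expected audits at $r$, over all protective rules and all audit policies that make truth dominant, is
\[
 V(r)=\min_y\ \sum_i\frac{y_i+\bar y\,r_i}{(1+\bar y)(1+r_i)},\qquad \bar y=\max_j y_j,
\]
where $y$ ranges over the efficient awards with $0\le y_i\le r_i$, net of certified amounts. CEA attains $V(r)$ exactly when it pays all reports in full or gives the same net award to everyone who reports a positive increment. At every other profile it is strictly beaten, but never by much. It needs at most $\frac98V(r)$ audits, whatever the number of claimants, the claim sets and the sanction. Against rules that may withhold certified amounts, the factor is $2$. Neither constant can be lowered. On the two-level domain, the theorem yields Ertemel's characterization without ETE and shows that his audit lottery is the only optimal one at scarce profiles.

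The closest other work is \citet{ZumerEtAl2026}, who compare claims rules when true and false claims carry linear litigation costs. Their model has no audit policy, and it selects a member of the Talmud family. \citet{EstornellEtAl2021} design audits with fines for given threshold and top-$k$ allocations. \citet{MeirEtAl2026} trade verification against bias when agents do not compete for a fixed resource. These last two papers belong to the costly-verification tradition of \citet{Townsend1979}, \citet{BorderSobel1987} and \citet{BenPorathDekelLipman2014}. From \citet{Ertemel2026} we take the audit bound against truthful opponents and the idea of correlating audits. Paying baselines before rationing the remainder is studied by \citet{HougaardEtAl2013}. The rules with which we attain $V$ are fixed-path methods \citep{Moulin1999}. We use the property behind their strategy-proofness and that of the uniform rule \citep{Sprumont1991}: a rationed claimant changes nothing by asking for more.

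Two forces explain the result. Deterring a gain of $z$ takes audit probability $z/(1+z)$. This function is concave, so concentrating the estate on a few claimants saves audits. However, a claimant who is assigned little may collect much more if a favored rival is exposed. Since audits are simultaneous, she must be audited before the authority knows whether the rival lied. The second force cancels most of the first. It is invisible when opponents are truthful, so our main lower bounds come from the state in which everybody lies.

\section{Model}

Let $N=\{1,\dots,n\}$, $n\ge2$. Claimant $i$ has a certified amount $L_i\ge0$ and a private increment $c_i\in D_i$, where $D_i\subseteq[0,\infty)$ is any set containing $0$. She reports an increment $r_i\in D_i$. The estate $E$ satisfies $R\equiv E-\sum_iL_i>0$. The domain is \emph{common} if $L_i$ and $D_i$ do not depend on $i$. The model of \citet{Ertemel2026} is the common domain with $D_i=\{0,H-L\}$.

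Let $\mathcal H(r)=\{i:r_i>0\}$ and $m=|\mathcal H(r)|$. When $m\ge1$, let $\rmin$ be the smallest positive report. A profile is \emph{scarce} if $\sum_ir_i>R$. We write $u\wedge v=\min\{u,v\}$ and $u^+=\max\{u,0\}$.

All awards are net of certified amounts. A \emph{rule} $F$ assigns to each profile a vector with
\[
 -L_i\le F_i(r)\le r_i,\qquad \sum_iF_i(r)=R\wedge\sum_ir_i .
\]
These conditions are claim boundedness and efficiency, and they force $F(r)=r$ at nonscarce profiles. A rule is \emph{protective} if $F(r)$ always lies in
\[
 Y(r)\equiv\Bigl\{y:\ 0\le y_i\le r_i\text{ for all }i,\ \ \sum_iy_i=R\wedge\sum_ir_i\Bigr\}.
\]
CEA selects the vector $x\in Y(r)$ of the form $x_i=r_i\wedge\lambda$, where we take $\lambda=\max_ix_i$. On a common domain, a rule satisfies ETE if equal reports receive equal awards. It is \emph{anonymous} if permuting reports permutes awards, which implies ETE.

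An \emph{audit policy} $\alpha$ assigns to each $r$ a distribution over sets $A\subseteq\mathcal H(r)$. The members of $A$ are audited simultaneously. An audited report with $r_i>c_i$ is corrected to $c_i$, and its author pays a sanction $p>0$ that is not added to the estate. Every other report, including an understatement, stands without sanction. The rule is then applied to the corrected profile. Claimants maximize expected award less sanction. We choose the unit of money so that $p=1$; for general $p$, divide every monetary amount by $p$.

The policy makes $F$ \emph{dominant-strategy incentive compatible} (DSIC) if reporting $c_i$ is optimal for each $i$, whatever the true profile and the others' reports. Let $\mathcal A(F)$ be the set of such policies. Write $q_i$ for the probability that $i$ is audited at $r$, and put
\[
 N_\alpha(r)\equiv\Ex|A|=\sum_iq_i,\qquad A_F(r)\equiv\min_{\alpha\in\mathcal A(F)}N_\alpha(r),
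\]
with $A_F(r)=\infty$ if $\mathcal A(F)$ is empty. Otherwise the minimum is attained, because policies form a compact product of simplices and each incentive constraint is a weak linear inequality in finitely many coordinates.

\begin{definition}[Profilewise audit-minimality]
A rule $F$ in a class of rules is \emph{profilewise audit-minimal} in that class if $A_F(r)\le A_G(r)$ for all $G$ in the class and all $r$.
\end{definition}

Let $\phi(z)\equiv z/(1+z)$. For a report $u$, a cap $t$ and an award $0\le z\le u\wedge t$, define
\begin{equation}\label{eq:Q}
 Q(z,t,u)\equiv\frac{z+tu}{(1+t)(1+u)}=\frac{z+\phi(u)(t-z)}{1+t}.
\end{equation}
The function $Q$ is nondecreasing in $z$ and in $t$, is at most $\phi(t)$, and equals $\phi(z)$ if $z=u$ or $z=t$. With $\bar y=\max_iy_i$, let
\begin{equation}\label{eq:V}
 \Phi(y,r)\equiv\sum_iQ(y_i,\bar y,r_i),\qquad V(r)\equiv\min_{y\in Y(r)}\Phi(y,r).
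\end{equation}
For $x=\CEA(r)$ each $x_i$ equals $r_i$ or $\bar x$, so $\Phi(x,r)=\sum_i\phi(x_i)$.

A \emph{threshold policy} for a protective rule $F$ is built as follows. At each $r$, choose numbers $t$ and $z_i$ with $F_i(r)\le z_i\le r_i\wedge t$. Draw one uniform variable $U$ on $[0,1]$, and audit $i$ if $U<q_i=Q(z_i,t,r_i)$. The \emph{canonical} policy takes $z=F(r)$ and $t=\bar z$, so it uses $\Phi(F(r),r)$ expected audits.

\section{Results}

Let $r^A$ denote $r$ with its coordinates in $A$ set to zero.

\begin{lemma}[Audit floors]\label{lem:floor}
Let $F$ be a rule, let $\alpha\in\mathcal A(F)$, and let $A$ be the random audit set at $r$.
\begin{enumerate}[label=(\alph*)]
\item For every $i$, $q_i\ge\phi(F_i(r)^+)$.
\item $N_\alpha(r)\ge\Ex\bigl[R\wedge\sum_{i\notin A}r_i\bigr]$.
\item Suppose that $F$ is protective and $r$ is scarce. Let $\pi$ be the probability that $r^A$ is nonscarce. Let $y=\Ex[F(r^A)\mid r^A\text{ scarce}]$, or any point of $Y(r)$ if $\pi=1$. Then $y\in Y(r)$ and, for every $i$,
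\begin{equation}\label{eq:floor}
 q_i\ \ge\ (1-\pi)y_i+r_i\Pr(i\notin A,\ r^A\text{ nonscarce})\ \ge\ (1-\pi)y_i+r_i(\pi-q_i)^+ .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the argument of \citet{Ertemel2026}. Suppose $F_i(r)>0$, let $c_i=0$, and let the others be truthful. Truth pays $a=F_i(0,r_{-i})\le0$, so DSIC requires $(1-q_i)F_i(r)+q_i(a-1)\le a$. Hence $(1-q_i)F_i(r)\le q_i$, which is (a).

Now let all true increments be zero and let the others report $r_{-i}$. If $r_i>0$, reporting $r_i$ pays $\Ex F_i(r^A)-q_i$, while truth pays at most zero. Thus
\begin{equation}\label{eq:alllie}
 q_i\ge\Ex F_i(r^A).
\end{equation}
This also holds if $r_i=0$, by claim boundedness. Summing over $i$ and using efficiency gives (b).

For (c), $F(r^A)$ lies in the convex set $Y(r)$ whenever $r^A$ is scarce, so $y\in Y(r)$. When $r^A$ is nonscarce, $F(r^A)=r^A$. The middle expression in \eqref{eq:floor} is therefore $\Ex F_i(r^A)$, and \eqref{eq:alllie} gives the first inequality. The probability in that expression is at least $(\pi-q_i)^+$, which gives the second.
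\end{proof}

Call a rule \emph{monotone} if each award is nondecreasing in the claimant's own report and nonincreasing in every other report.

\begin{lemma}[Incentives under threshold policies]\label{lem:threshold}
Consider a protective rule $F$ and a threshold policy for it.
\begin{enumerate}[label=(\alph*)]
\item The expected payoff of a claimant $i$ who overstates is at most $\Ex[W_i\mathbf 1_{\{i\in A\}}]$, where $W_i$ is her final award.
\item Let $F$ be monotone. Fix $i$, the others' types and reports, and $a<b$ in $D_i$. If $F_i(a,r_{-i})=a$, or if the others' thresholds are the same at $(a,r_{-i})$ and $(b,r_{-i})$, then neither of the types $a,b$ gains by reporting the other. Type $a$ also does not gain from reporting $b$ if the others' thresholds are weakly lower at $(b,r_{-i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $U\ge\phi(t)$, nobody is audited and $W_i\le z_i$. In all cases $W_i\le r_i$. Therefore
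\[
 \Ex[W_i\mathbf 1_{\{i\notin A\}}]\le\frac{z_i}{1+t}+(\phi(t)-q_i)\,r_i=q_i .
\]
The right side is the expected sanction for an overstatement, which proves (a).

For (b), note that corrections only lower the others' reports, and so weakly raise $i$'s award. Suppose $F_i(a,r_{-i})=a$. Then truth gives both types at least $a$. Reporting $a$ gives type $b$ at most $a$. By (a), reporting $b$ gives type $a$ at most $a$.

In the remaining cases, use the same $U$ for both reports. If the others' thresholds are weakly lower at $b$, the opponents corrected after report $b$ are among those corrected after report $a$. Whenever type $a$ is caught reporting $b$, her award is thus at most her truthful award for the same $U$. Truthful awards are nonnegative, so (a) shows that she does not gain. If the thresholds are equal, the corrected reports of the others coincide. Type $b$ then does not gain from reporting $a$, by monotonicity in her own report.
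\end{proof}

We construct monotone rules parametrically, in the manner of \citet{Young1987}. Let $f_i(u,s)$ be nondecreasing in the report $u$, and continuous and nondecreasing in $s\in\mathbb R$. Suppose it equals $0$ for all small $s$ and $u$ for all large $s$, including $s=\infty$. Put $F_i(r)=f_i(r_i,s(r))$, where $s(r)=\sup\{s:\sum_jf_j(r_j,s)\le R\}$. This is a protective rule, and any $s$ that yields the efficient total yields the same awards. When $r_j$ rises, $s(r)$ weakly falls, so the other awards weakly fall. The total weakly rises, and hence so does $j$'s award. The rule is therefore monotone.

\begin{lemma}[Implementing any protective award]\label{lem:path}
For $w\in\mathbb R^n_+$, let $F^w$ be the rule given by $f_i(u,s)=u\wedge(w_i+s)^+$. Its canonical policy makes it DSIC. Moreover, $F^0=\CEA$, and $F^w(r)=w$ whenever $w\in Y(r)$.
\end{lemma}

\begin{proof}
Fix $i$, $r_{-i}$ and $a<b$. If $F^w_i(a,r_{-i})=a$, Lemma~\ref{lem:threshold}(b) applies. Otherwise $(a,r_{-i})$ is scarce and $i$ receives $(w_i+s)^+<a$. The same $s$ gives the same awards at $(b,r_{-i})$. The others' canonical thresholds are then unchanged, and Lemma~\ref{lem:threshold}(b) applies again. The identity $F^0=\CEA$ is immediate, and the last claim follows by taking $s=0$.
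\end{proof}

The constant $9/8$ comes from the next inequality.

\begin{lemma}[A scalar bound]\label{lem:scalar}
Let $s>0$ and $\beta=(1+s)/(9s)$. For every $z\ge0$,
\[
 \beta\,\frac z{1+s}+(1-\beta)\,\phi(z\wedge s)\ \ge\ \frac89\,\phi(z).
\]
\end{lemma}

\begin{proof}
For $z\le s$, the left side equals $\phi(z)\bigl(1-\frac{s-z}{9s}\bigr)\ge\frac89\phi(z)$. For $z>s$, it equals $\phi(s)+\frac{z-s}{9s}$. If $s\le1/8$, this is at least $\frac89(\phi(s)+z-s)\ge\frac89\phi(z)$, since $\phi'\le1$. If $s>1/8$, put $\sigma=\sqrt{2s}>1/2$. Nine times the difference between the two sides is
\[
 \frac{1+z}s+\frac8{1+z}-\frac1s-\frac9{1+s}
 \ \ge\ \frac8\sigma-\frac2{\sigma^2}-\frac{18}{2+\sigma^2}
 =\frac{4(\sigma-1)^2(2\sigma-1)}{\sigma^2(2+\sigma^2)}\ \ge\ 0,
\]
where the arithmetic--geometric mean inequality is applied to the first two terms.
\end{proof}

\begin{theorem}[Minimum auditing and the cost of CEA]\label{thm:main}
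Fix any claim sets and any profile $r$, and let $x=\CEA(r)$.
\begin{enumerate}[label=(\alph*)]
\item The minimum of $A_F(r)$ over protective rules is $V(r)$. Some minimizer in \eqref{eq:V} serves claimants in decreasing order of their reports, each up to the smaller of her report and a common cap.
\item $A_{\CEA}(r)=\sum_i\phi(x_i)$, and the canonical policy attains this value at every profile. Furthermore,
\[
 A_{\CEA}(r)\le\tfrac98A_F(r)\ \text{ for every protective }F,\qquad
 A_{\CEA}(r)\le2A_F(r)\ \text{ for every }F.
\]
\item If $r$ is nonscarce or $m\rmin\ge R$, then $A_{\CEA}(r)\le A_F(r)$ for every rule $F$. Otherwise $A_{\CEA}(r)>V(r)$.
\item Suppose $m\rmin>R$. If $F$ is any rule and $\alpha\in\mathcal A(F)$ has $N_\alpha(r)=A_{\CEA}(r)$, then $F(r)=x$. Moreover, at $r$ the policy $\alpha$ audits all of $\mathcal H(r)$ with probability $\phi(R/m)$ and nobody otherwise.
\end{enumerate}
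\end{theorem}

\begin{proof}
\emph{Part (a).} If $w$ attains the minimum in \eqref{eq:V}, Lemma~\ref{lem:path} gives $A_{F^w}(r)\le V(r)$. For the converse, let $F$ be protective and $\alpha\in\mathcal A(F)$. If $r$ is nonscarce, Lemma~\ref{lem:floor}(a) gives $N_\alpha(r)\ge\sum_i\phi(r_i)=V(r)$.

Let $r$ be scarce, and take $\pi$ and $y$ from Lemma~\ref{lem:floor}(c). By \eqref{eq:floor},
\[
 q_i\ge\max\Bigl\{(1-\pi)y_i,\ \frac{(1-\pi)y_i+\pi r_i}{1+r_i}\Bigr\}.
\]
If $\pi=1$, then $N_\alpha(r)\ge\sum_i\phi(r_i)\ge\Phi(x,r)\ge V(r)$. Otherwise write $\pi=\phi(t)$ with $t\ge0$. Summing the last display gives
\begin{equation}\label{eq:relaxed}
 N_\alpha(r)\ \ge\ \sum_i\frac{y_i+\phi(r_i)(t-y_i)^+}{1+t}.
\end{equation}
All points of $Y(r)$ have the same total. Hence \eqref{eq:relaxed} remains true when $y$ is replaced by any $y'\in Y(r)$ with $y'_i\wedge t\ge y_i\wedge t$ for all $i$.

If $t\le\lambda$, we may take $y'=x$, because $x_i\wedge t=r_i\wedge t$. When $x_i\ge t$, the $i$th term is $x_i/(1+t)\ge\phi(x_i)$. When $x_i<t$, we have $x_i=r_i$ and the term equals $\phi(x_i)$. Thus $N_\alpha(r)\ge\Phi(x,r)\ge V(r)$.

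If $t>\lambda$, then $\sum_i(y_i\wedge t)\le R\le\sum_i(r_i\wedge t)$. So some $y'\in Y(r)$ satisfies $y_i\wedge t\le y_i'\le r_i\wedge t$ for all $i$. By \eqref{eq:Q}, the $i$th term becomes $Q(y'_i,t,r_i)\ge Q(y'_i,\bar y',r_i)$. Thus $N_\alpha(r)\ge\Phi(y',r)\ge V(r)$.

To describe a minimizer, start from any minimizer $w$ and put $t=\bar w$. Let $w'\in Y(r)$ fill the bounds $r_i\wedge t$ in decreasing order of $r_i$. The coefficient of $z$ in $Q(z,t,r_i)$ decreases with $r_i$, so $\Phi(w',r)\le\sum_iQ(w'_i,t,r_i)\le\Phi(w,r)$.

\emph{Part (b).} Lemma~\ref{lem:path} with $w=0$ shows that the canonical policy makes CEA DSIC with $\sum_i\phi(x_i)$ expected audits. By Lemma~\ref{lem:floor}(a), no policy for CEA uses fewer, and at nonscarce profiles no rule uses fewer. So let $r$ be scarce.

Let $F$ be protective and $\alpha\in\mathcal A(F)$. By the intermediate value theorem, some $s>0$ satisfies
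\[
 \frac R{1+s}=\sum_i\phi(x_i\wedge s).
\]
Call this common value $B$, and put $e_i=x_i\wedge s\le r_i$. From \eqref{eq:floor} we have $q_i\ge(1-\pi)y_i+e_i(\pi-q_i)$, and hence
\[
 q_i\ \ge\ \frac{(1-\pi)y_i+\pi e_i}{1+e_i}\ \ge\ (1-\pi)\frac{y_i}{1+s}+\pi\,\phi(e_i).
\]
Summing gives $N_\alpha(r)\ge B$. Summing Lemma~\ref{lem:scalar} over $z=x_i$ gives $B=\beta B+(1-\beta)B\ge\frac89\sum_i\phi(x_i)$. This proves the first bound.

For an arbitrary rule, $R\wedge\sum_{i\notin A}r_i\ge\sum_{i\notin A}x_i$, so Lemma~\ref{lem:floor}(b) gives $N_\alpha(r)\ge\sum_i(1-q_i)x_i$. Therefore
\[
 2N_\alpha(r)\ \ge\ \sum_i\bigl(q_i+(1-q_i)x_i\bigr)\ \ge\ \sum_i(1\wedge x_i)\ \ge\ \sum_i\phi(x_i).
\]

\emph{Part (c).} Nonscarce profiles were treated above. Let $r$ be scarce with $m\rmin\ge R$. Then $x_i=R/m$ on $\mathcal H(r)$, and every $A\subseteq\mathcal H(r)$ satisfies
\begin{equation}\label{eq:chord}
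 R\wedge\sum_{i\notin A}r_i\ \ge\ (m-|A|)\frac Rm .
\end{equation}
For any rule, Lemma~\ref{lem:floor}(b) now gives $N_\alpha(r)\ge(m-N_\alpha(r))R/m$. Equivalently, $N_\alpha(r)\ge m\phi(R/m)=A_{\CEA}(r)$.

Next let $r$ be scarce with $m\rmin<R$, so that $\rmin<\lambda$. The sets $K=\{i:r_i>\lambda\}$ and $J=\{i:r_i=\rmin\}$ are nonempty and disjoint. For small $\eta>0$, the vector
\begin{equation}\label{eq:perturb}
 y=x+\eta\mathbf 1_K-\eta\frac{|K|}{|J|}\mathbf 1_J
\end{equation}
lies in $Y(r)$ and has $\bar y=\lambda+\eta$. In $\Phi(y,r)$, each member of $K$ contributes $\phi(\lambda+\eta)$. Each $j\in J$ contributes $\phi(\rmin)-(\rmin-y_j)/((1+\bar y)(1+\rmin))$. Every other claimant contributes $\phi(r_i)$. Thus
\[
 \Phi(y,r)-\Phi(x,r)=\frac{|K|\eta}{1+\lambda+\eta}\Bigl(\frac1{1+\lambda}-\frac1{1+\rmin}\Bigr)<0 .
\]

\emph{Part (d).} If $m\rmin>R$, then $r$ is scarce and \eqref{eq:chord} is strict for $0<|A|<m$. The equality $N_\alpha(r)=m\phi(R/m)$ therefore forces $A\in\{\emptyset,\mathcal H(r)\}$ almost surely, and so $q_i=\phi(R/m)$ on $\mathcal H(r)$. Lemma~\ref{lem:floor}(a) gives $F_i(r)\le R/m$ on $\mathcal H(r)$, and claim boundedness gives $F_i(r)\le0$ elsewhere. By efficiency, $F(r)=x$.
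\end{proof}

For example, let $R=2$ and $r=(2,\frac12,\frac12)$. CEA awards $(1,\frac12,\frac12)$ and needs $\frac12+\frac13+\frac13=\frac76$ expected audits. The award $(2,0,0)$ can be enforced with thresholds $(\frac23,\frac29,\frac29)$, which sum to $\frac{10}9$. The two small claimants are audited although they are assigned no increment, because they would be paid if the large claim collapsed.

The rules $F^w$ generally treat claimants asymmetrically. The next theorem shows that CEA's losses persist when its competitors must be anonymous.

\begin{theorem}[Anonymous competitors and sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On any common domain, at every scarce profile with $m\rmin<R$, some anonymous protective rule needs strictly fewer expected audits than CEA.
\item Fix a common certified amount $L>0$. Take suprema over $n$, $R$, common domains with three claim levels, and profiles. The supremum of $A_{\CEA}(r)/A_G(r)$, for $r\ne0$, is $9/8$ over anonymous protective rules $G$ and $2$ over all anonymous rules $G$.
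\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Call the profile $r^*$ and its smallest positive report $\tau$. Take $y$ from \eqref{eq:perturb} and put $t=\bar y>\tau$. A report is \emph{large} if it exceeds $\tau$ and \emph{small} otherwise. Let $G$ be the parametric rule with
\[
 f(u,s)=\begin{cases}
 u\wedge\bigl((s^+\wedge t)+(s-t-\tau)^+\bigr)&\text{if $u$ is large},\\
 u\wedge(s-t)^+&\text{if $u$ is small}.
 \end{cases}
\]
It first serves large reports up to $t$, then small reports, and then the rest of the large reports. Since $\tau<t$, the function $f$ is nondecreasing in $u$. So $G$ is anonymous, protective and monotone, and $G(r^*)=y$.

Use the threshold policy with cap $T(r)=\max\{t,\max_jG_j(r)\}$, taking $z_i=r_i\wedge T(r)$ for large reports and $z_i=G_i(r)$ for small ones. At $r^*$ it uses $\Phi(y,r^*)<A_{\CEA}(r^*)$ expected audits.

To check DSIC, fix $i$, $r_{-i}$ and $a<b$. By Lemma~\ref{lem:threshold}(b), we may assume $G_i(a,r_{-i})<a$. If $a$ and $b$ are both large or both small, the awards and the others' thresholds are the same at the two reports, and the lemma applies.

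Suppose $a\le\tau<b$. Then $s(b,r_{-i})\le s(a,r_{-i})<t+\tau$, so the cap is $t$ at both profiles. Large opponents have the same thresholds at both. By monotonicity, small opponents have weakly lower thresholds at $b$. So type $a$ does not gain, by Lemma~\ref{lem:threshold}(b).

For type $b$, fix $U$. The opponents whose corrected reports $\tilde r_j$ are large, and those reports themselves, are the same whether she reports $a$ or $b$. Let $S=(R-\sum_j(\tilde r_j\wedge t))^+$, with the sum taken over these opponents. Reporting $a$ yields at most $a\wedge S$, because a small report is paid only after each large report has been served up to $t$. Reporting $b$ yields at least $b\wedge t\wedge S$. Indeed, if she receives less than $b\wedge t$, then $s<t$, small reports receive nothing, and efficiency leaves her at least $S$. As $a<b\wedge t$, she does not gain.

\emph{Part (b).} The upper bounds are Theorem~\ref{thm:main}(b). For the lower bounds, let $n=k+1$ and $D_i=\{0,\varepsilon,t\}$, with parameters satisfying
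\[
 0<\varepsilon\le1,\qquad n\varepsilon\le R,\qquad t=R+k\gamma,\qquad 0\le\gamma\le L\wedge t\varepsilon .
\]
Define $G$ as follows. If nobody reports $t$, all reports are paid in full. If $h\ge1$ claimants report $t$, they share $R+(n-h)\gamma$ equally and everyone else receives $-\gamma$. This is an anonymous rule, and it is protective when $\gamma=0$. A report of $t$ receives at least $R/n\ge\varepsilon$, and each award is nondecreasing in the claimant's own report.

Let $r^*=(t,\varepsilon,\dots,\varepsilon)$. At $r^*$, audit claimant $1$ if $U<\phi(t)$, and audit all the others if
\[
 U<q\equiv\frac{t\varepsilon-\gamma}{(1+t)(1+\varepsilon)}\in[0,\phi(t)].
\]
At every other profile, audit all positive reports.

Type $t$ never gains, since she gets at least $\varepsilon$ from truth and at most $\varepsilon$ from understating. A deviation between two fully audited profiles is unprofitable, since an overstatement is corrected and an understatement weakly lowers the award. It remains to consider types $c_i\le\varepsilon$ facing $r^*_{-i}$.

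For $i=1$, truth pays $c_1$, and reporting $t$ pays $(1-\phi(t))t+\phi(t)(c_1-1)=\phi(t)c_1\le c_1$. Let $i\ne1$. If $c_1=t$, her award is $-\gamma$ whatever she reports, so truth is optimal. If $c_1<t$, reporting $0$ pays $0$ and reporting $t$ pays $c_i-1\le0$. Reporting $\varepsilon$ pays type $\varepsilon$ the amount
\[
 -(1-\phi(t))\gamma+\phi(t)\varepsilon=q(1+\varepsilon)\ge0 .
\]
It pays type $0$ exactly zero, because she loses $1+\varepsilon$ relative to type $\varepsilon$ with probability $q$. The policy is thus DSIC, and $A_G(r^*)\le\phi(t)+kq$.

First take $\gamma=0$, $R=t=2$ and $\varepsilon=1/k$. Then
\[
 \frac{A_{\CEA}(r^*)}{A_G(r^*)}\ \ge\ \frac{\frac12+\frac k{k+1}}{\frac23\bigl(1+\frac k{k+1}\bigr)}\ \longrightarrow\ \frac98\qquad(k\to\infty).
\]
Next fix $R\ge2$ and $\theta\in(0,1)$. Take $t=R/(1-\theta)$, $\varepsilon=\theta/k$ and $\gamma=t\varepsilon$, with $k$ large enough that $\gamma\le L$. Then $q=0$, so $A_G(r^*)<1$. Meanwhile $A_{\CEA}(r^*)=\phi(R-\theta)+k\phi(\theta/k)$ tends to $\phi(R-\theta)+\theta$ as $k\to\infty$. This limit approaches $2$ as $R\to\infty$ and $\theta\to1$.
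\end{proof}

Together the theorems determine the domains to which the audit-minimality of CEA extends. They also give a related criterion that selects CEA on every domain.

\begin{corollary}[Characterizations of CEA]\label{cor:char}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item CEA is profilewise audit-minimal among all rules if and only if $m\rmin\ge R$ at every scarce profile. On a common domain, the same condition is necessary and sufficient within the class of rules satisfying ETE.
\item If $m\rmin>R$ at every scarce profile, CEA is the only profilewise audit-minimal rule among all rules. This applies whenever $D_i=\{0,D\}$ for all $i$.
\item For arbitrary claim sets, any rule $F$ and any $\alpha\in\mathcal A(F)$, the probability that at least one audit occurs at $r$ is at least $\phi(\lambda)$. The inequality is strict if $F(r)\ne\CEA(r)$, and CEA with its canonical policy attains equality at every $r$.
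\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(a),(c) and Theorem~\ref{thm:sharp}(a). Part (b) follows from Theorem~\ref{thm:main}(c),(d), since all rules agree at nonscarce profiles and, for $D_i=\{0,D\}$, scarcity means $mD>R$.

For (c), Lemma~\ref{lem:floor}(a) bounds the probability below by $\phi(\max_iF_i(r))$. If $F(r)=x$, this is $\phi(\lambda)$. If $F(r)\ne x$, some $i$ has $x_i<F_i(r)\le r_i$, and so $F_i(r)>x_i=\lambda$. The canonical policy for CEA audits someone exactly when $U<\phi(\lambda)$.
\end{proof}

The rule attaining $V(r)$ in Theorem~\ref{thm:main} depends on $r$. Whether one rule can attain $V$ everywhere depends on the domain.

\begin{proposition}[Existence of an audit-minimal protective rule]\label{prop:exist}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose $D_i=\{0,d_i\}$, where the $d_i>0$ may differ. Any rule that selects a minimizer in \eqref{eq:V} at every profile is made DSIC by its canonical policy, and so is profilewise audit-minimal among protective rules.
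\item Suppose $n=3$, $R=\frac52$, $3\in D_1$, $1\in D_2$ and $\frac3{10},\frac7{20}\in D_3$. Then no rule is profilewise audit-minimal among protective rules.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), truth pays at least zero and an understatement pays zero. A detected overstatement receives the award zero, so overstating pays at most zero by Lemma~\ref{lem:threshold}(a).

For (b), suppose a protective rule $F$ has $A_F=V$. Let $r=(3,1,e)$ with $e\in\{\frac3{10},\frac7{20}\}$, and let $\alpha\in\mathcal A(F)$ attain $V(r)$. Take $\pi,y$ from Lemma~\ref{lem:floor}(c) and put $v=(1-\pi)y$. The profile $r^A$ is nonscarce exactly when $1\in A$, so $\pi=q_1$. By \eqref{eq:floor}, $v_1\le\pi$. For $j=2,3$, it also gives $q_j\ge(v_j+\pi r_j)/(1+r_j)$, strictly if $j$ is audited without claimant $1$ with positive probability.

Since $v_2\le1-\pi$ and $\sum_iv_i=\frac52(1-\pi)$, we have $v_2+v_3\ge(\frac52-\frac72\pi)^+$ and $v_3\ge(\frac32-\frac52\pi)^+$. With $\rho=\phi(e)\in\{\frac3{13},\frac7{27}\}$, it follows that
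\begin{align*}
 N_\alpha(r)&\ge(\tfrac32+\rho)\pi+\tfrac12(v_2+v_3)+(\tfrac12-\rho)v_3\\
 &\ge(\tfrac32+\rho)\pi+\tfrac12(\tfrac52-\tfrac72\pi)^++(\tfrac12-\rho)(\tfrac32-\tfrac52\pi)^+\equiv g(\pi).
\end{align*}
The slope of $g$ is $\frac72\rho-\frac32<0$ below $\frac35$, is $\rho-\frac14$ between $\frac35$ and $\frac57$, and is positive above $\frac57$. Its unique minimizer is therefore $\frac57$ for $e=\frac3{10}$ and $\frac35$ for $e=\frac7{20}$. Also
\[
 g(\tfrac35)=\tfrac{11}{10}+\tfrac35\rho=\Phi\bigl((\tfrac32,1,0),r\bigr),\qquad
 g(\tfrac57)=\tfrac57(\tfrac32+\rho)=\Phi\bigl((\tfrac52,0,0),r\bigr),
\]
so $V(r)\le\min g$. Thus $\pi$ minimizes $g$ and both inequalities for $N_\alpha(r)$ bind. In particular, nobody is audited without claimant $1$, and so $F(r)=y$. For $e=\frac3{10}$ we obtain $v_2+v_3=0$, so $F_1(3,1,\frac3{10})=\frac52$. For $e=\frac7{20}$ we obtain $v_3=0$, so $F_3(3,1,\frac7{20})=0$.

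Now fix a policy in $\mathcal A(F)$ that is optimal at $(3,1,\frac7{20})$. By Lemma~\ref{lem:floor}(a), it audits claimant $1$ with probability at least $\frac57$ at $(3,1,\frac3{10})$. Let $c=(0,1,\frac7{20})$, and let claimants $1$ and $2$ report $3$ and $1$. Truth gives claimant $3$ the payoff $\frac35\cdot\frac7{20}=\frac{21}{100}$. Reporting $\frac3{10}$ gives her at least $\frac57\cdot\frac3{10}=\frac3{14}>\frac{21}{100}$, contradicting DSIC.
\end{proof}

In part (b), a small claimant understates in order to draw more scrutiny onto a rival. On such domains no protective rule attains $V$ everywhere, while CEA keeps its $9/8$ guarantee.

Simultaneity is essential to the bounds and to the removal of ETE. Suppose $D_i=\{0,D\}$ with $D\ge R$, and give $R$ to the lowest-indexed claimant whose corrected report is positive. Audit the first positive reporter with probability $\phi(R)$, and repeat with the next one only if she is caught. A liar expects zero if her turn comes and receives zero otherwise, so truth is dominant. A truthful profile with $m\ge1$ then costs $\phi(R)$ audits. CEA still needs $m\phi(R/m)$, because Lemma~\ref{lem:floor}(a) survives: against truthful opponents, a liar looks truthful until she is audited. The ratio of the two costs tends to $m$ as $R\to\infty$.

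Finally, return to simultaneous audits and let each cost $\kappa>0$. For a prior $\mu$ on true profiles, let $C_F(\mu)$ be the infimum of $\kappa\,\Ex_{c\sim\mu}N_\alpha(c)$ over those $\alpha\in\mathcal A(F)$ for which $N_\alpha$ is measurable.

\begin{corollary}[Prior-free cost guarantee]\label{cor:cost}
For every prior $\mu$, $C_{\CEA}(\mu)\le\frac98C_F(\mu)$ for every protective rule $F$, and $C_{\CEA}(\mu)\le2C_F(\mu)$ for every rule $F$. No smaller constants are valid across all domains and priors.
\end{corollary}

\begin{proof}
The canonical policy for CEA attains $A_{\CEA}(c)$ at every $c$, and this function is continuous. Every $\alpha\in\mathcal A(F)$ has $N_\alpha(c)\ge A_F(c)$. Apply Theorem~\ref{thm:main}(b) at each $c$, take expectations, and then take the infimum over $\alpha$. For sharpness, concentrate $\mu$ on the profiles $r^*$ of Theorem~\ref{thm:sharp}(b).
\end{proof}

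\section{Conclusion}

At a scarce profile, CEA minimizes expected audits exactly when every asserted increment is at least an equal share of the residual estate. Two common claim levels guarantee this condition, and equal treatment then follows from audit-minimality. When the condition fails, favoring large claims saves audits. The saving is limited by the need to deter claimants who would gain from a rival's exposure. An authority that pays all certified amounts can save at most one ninth of CEA's verification cost, even if it tailors the rule to the prior. One that may withhold them can save at most one half.

These results assume perfect simultaneous audits, a common fixed sanction, and an estate that covers the certified amounts. For rules that are not protective, we have the sharp worst-case ratio but no formula for the minimum at every profile. We also leave open whether, on rich domains, some other protective rule has a uniform guarantee better than $9/8$.

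\section*{Declaration of generative AI and AI-assisted technologies in manuscript preparation}
This manuscript, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem[Ben-Porath et~al.(2014)]{BenPorathDekelLipman2014}
E.~Ben-Porath, E.~Dekel, and B.~L. Lipman.
Optimal allocation with costly verification.
\emph{American Economic Review}, 104(12):3779--3813, 2014.

\bibitem[Border and Sobel(1987)]{BorderSobel1987}
K.~C. Border and J.~Sobel.
Samurai accountant: A theory of auditing and plunder.
\emph{Review of Economic Studies}, 54(4):525--540, 1987.

\bibitem[Ertemel(2026)]{Ertemel2026}
S.~Ertemel.
An enforcement foundation for constrained equal awards.
arXiv:2611.26247, 2026.

\bibitem[Estornell et~al.(2021)]{EstornellEtAl2021}
A.~Estornell, S.~Das, and Y.~Vorobeychik.
Incentivizing truthfulness through audits in strategic classification.
In \emph{Proceedings of AAAI}, 2021. arXiv:2012.09147.

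\bibitem[Hougaard et~al.(2013)]{HougaardEtAl2013}
J.~L. Hougaard, J.~D. Moreno-Ternero, and L.~P. {\O}sterdal.
Rationing in the presence of baselines.
\emph{Social Choice and Welfare}, 40(4):1047--1066, 2013.

\bibitem[Meir et~al.(2026)]{MeirEtAl2026}
R.~Meir, J.~Wagner, and O.~Ben-Porat.
Truthful reporting of competence with minimal verification.
In \emph{Proceedings of AAMAS}, 2026. arXiv:2602.14076.

\bibitem[Moulin(1999)]{Moulin1999}
H.~Moulin.
Rationing a commodity along fixed paths.
\emph{Journal of Economic Theory}, 84(1):41--72, 1999.

\bibitem[O'Neill(1982)]{ONeill1982}
B.~O'Neill.
A problem of rights arbitration from the Talmud.
\emph{Mathematical Social Sciences}, 2(4):345--371, 1982.

\bibitem[Sprumont(1991)]{Sprumont1991}
Y.~Sprumont.
The division problem with single-peaked preferences: A characterization of the uniform allocation rule.
\emph{Econometrica}, 59(2):509--519, 1991.

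\bibitem[Thomson(2019)]{Thomson2019}
W.~Thomson.
\emph{How to Divide When There Isn't Enough}.
Cambridge University Press, 2019.

\bibitem[Townsend(1979)]{Townsend1979}
R.~M. Townsend.
Optimal contracts and competitive markets with costly state verification.
\emph{Journal of Economic Theory}, 21(2):265--293, 1979.

\bibitem[Young(1987)]{Young1987}
H.~P. Young.
On dividing an amount according to individual claims or liabilities.
\emph{Mathematics of Operations Research}, 12(3):398--414, 1987.

\bibitem[Zumer et~al.(2026)]{ZumerEtAl2026}
Y.~Zumer, E.~Segal-Halevi, and D.~Sarne.
Bankruptcy rules for strategic agents.
arXiv:2611.04859, 2026.

\end{thebibliography}
\end{document}
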